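# A Zero–One Law and the Minimal Penalty for Pseudolikelihood Model Selection in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Summary.** Dependent experiments that share a large set of predictors can be combined through a pseudolikelihood, and the predictors can then be chosen by an information criterion. Gao & Carroll (2017) gave sufficient conditions for this choice to be consistent when the true model grows with the sample size. We give a condition that is necessary and sufficient, apart from a boundary case. The probability of selecting the true model tends to one or to zero according to the sign of an explicit deterministic margin, which depends on the coefficients, the two information matrices and the penalty. The matrices need only have bounded sparse eigenvalues. We deduce the exact minimal penalty. It is smaller than that of Gao & Carroll by a factor of at least $3K$, where $K$ is the number of experiments. With $p$ predictors it never exceeds $2\log p$ per effective degree of freedom, whatever the dependence. The required signal strength falls from a fourth-root rate to the order $(n^{-1}\log p)^{1/2}$, which is shown to be necessary for the criterion.

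## 1. INTRODUCTION

Two situations motivate this work.

**Example 1.** Several correlated responses and one long list of covariates are recorded for each subject. We want the covariates that influence at least one response, but do not wish to model the joint distribution of the responses.

**Example 2.** Each gene is measured on several platforms, and each platform has its own regression. Measurements are correlated both across platforms and across genes. We want the genes that matter on at least one platform.

For such problems Gao & Carroll (2017) add the $K$ marginal loglikelihoods and charge a penalty $\gamma_n$ for each effective degree of freedom. Suppose that there are $p$ predictors, of which $q$ are relevant, and that candidate models have size at most $s_n$. Their Theorem 3, in the numbering of the arXiv version, gives selection consistency for $\gamma_n=6\omega(1+\gamma)\log p$. Here $\gamma>0$, and $\omega\ge1$ is an unknown eigenvalue ratio. The theorem assumes that $s_n^4\log p=o(n)$, and its separation condition forces the nonzero coefficients to be much larger than $(s_n\log p/n)^{1/4}$. Gao & Song (2010) had treated composite likelihoods with bounded $q$.

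More is known for true likelihoods. Sufficient conditions were obtained by Chen & Chen (2008), Kim et al. (2012) and Luo & Chen (2013) for linear regression, and by Barber & Drton (2015) for logistic regression. For Bayesian selection in generalized linear models, Lee et al. (2025) reach signals of order $(\log p/n)^{1/2}$ when $q^3\log p=o(n)$. For logistic regression, Li & Lu (2026) do so when $q^2\log p=o(n)$ and $q^3=o(n\log p)$. These results do not locate the boundary of consistency for a given model.

The closest work on such boundaries is that of Ji & Jin (2012) and Jin et al. (2014). They study Gaussian linear models with sparse Gram matrices, and evaluate subset selection for tridiagonal and blockwise designs. We borrow their idea that a sparse random set splits into small components in a graph of strong dependence. Under eigenvalue conditions alone, however, the weak dependences omitted from this graph need not be small in operator norm. Controlling them for all candidate models at once is our main technical step.

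Theorem 1 locates the boundary of consistency for a general smooth pseudolikelihood, jointly in the penalty and the signal. To our knowledge, such a result under sparse eigenvalue conditions alone is new even for the Gaussian linear model. Theorem 2 gives the minimal penalty, which can be strictly smaller than the value obtained from the Bonferroni inequality with sharp tail bounds.

## 2. PSEUDOLIKELIHOOD FORMULATION

Let $K$ be fixed, let $p=p_n\to\infty$, and write $L=\log p$. The parameter $\theta\in\Theta\subseteq\mathbb R^{Kp}$ has one block $\theta_j\in\mathbb R^K$ for each predictor, and $\theta^{[k]}\in\mathbb R^p$ collects the coefficients of experiment $k$. Subscripts on vectors and matrices refer to predictor blocks. We write $\mathbb R^s$ for the vectors supported on $s\subseteq\{1,\ldots,p\}$, and pad vectors with zeros when needed. The Euclidean and operator norms are denoted by $\|\cdot\|$, the Frobenius norm by $\|\cdot\|_{\rm HS}$, and the subexponential and sub-Gaussian norms by $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$.

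The pseudo-loglikelihood is $\ell(\theta)=\sum_{i=1}^n\ell_i(\theta)$. In data integration, $\ell_i(\theta)=\sum_kw_k\log f_k(Y_{ki};\theta^{[k]})$ with positive weights $w_k$. More generally, we allow any independent, twice continuously differentiable $\ell_i$ with $E\{\nabla\ell_i(\theta^*)\}=0$ at the true value $\theta^*$. Other composite likelihoods are therefore covered.

The true model is $T=\{j:\theta_j^*\ne0\}$, of size $q$ with $1\le q<p$, and $\theta_{\min}=\min_{j\in T}\|\theta_j^*\|$. The candidates are $\mathcal S=\{s:|s|\le s_n\}$, where $q=o(s_n)$ and $s_n$ may exceed $p$. Consistency over $\mathcal S$ implies consistency over every subcollection containing $T$. Put
$$
\xi=n^{-1/2}\nabla\ell(\theta^*),\quad V={\rm cov}(\xi),\quad H=-n^{-1}E\{\nabla^2\ell(\theta^*)\},\quad d_s={\rm tr}(H_{ss}^{-1}V_{ss}).
$$
Let $\hat d_s$ be $d_s$ or a substitute for it. The criterion and its probability of success are
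$$
{\rm IC}(s)=-2\sup_{\theta\in\Theta\cap\mathbb R^s}\ell(\theta)+\gamma_n\hat d_s,\qquad
\Pi_n={\rm pr}\Big\{\min_{s\in\mathcal S,\,s\ne T}{\rm IC}(s)>{\rm IC}(T)\Big\}.
$$

Ordering the predictors as $(T,T^c)$, define
$$
P=\begin{pmatrix}H_{TT}^{-1}&0\\-H_{T^cT}H_{TT}^{-1}&I\end{pmatrix},\qquad
G=\begin{pmatrix}-H_{TT}^{-1}&H_{TT}^{-1}H_{TT^c}\\H_{T^cT}H_{TT}^{-1}&H_{T^cT^c}-H_{T^cT}H_{TT}^{-1}H_{TT^c}\end{pmatrix}.
$$
Thus $G$ results from applying the classical sweep operator to $H$. Set $\mu=n^{1/2}\theta^*$, $\zeta=P\xi$ and $\Sigma={\rm cov}(\zeta)$. Finally, let $\mathcal S^+=\{s\supseteq T:|s\setminus T|\le s_n\}$ and $\mathcal B_s(h)=\{\theta\in\mathbb R^s:\|\theta-\theta^*\|\le h\}$.

**Assumption 1.** There are a constant $C_0$ and integers $m_n$ with $m_n/s_n\to\infty$ such that the eigenvalues of $H_{ss}$ and $V_{ss}$ lie in $[1/C_0,C_0]$ whenever $|s\setminus T|\le m_n$.

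The ratio $m_n/s_n$ may diverge arbitrarily slowly. Neither matrix has to be sparse, and no irrepresentability condition is imposed.

**Assumption 2.** Either $\xi$ is Gaussian, or $\|u^{\rm T}\nabla\ell_i(\theta^*)\|_{\psi_1}\le a_n\|u\|$ for all $i$, all $s\in\mathcal S^+$ and all $u\in\mathbb R^s$, where $a_n\ge1$ and $a_n^6s_nL=o(n)$.

**Assumption 3.** There is a sequence $h_n$, with $nh_n^2/(s_nL)\to\infty$ and $\mathcal B_s(h_n)\subseteq\Theta$ for $s\in\mathcal S^+$, such that the following hold.

(a) Uniformly over $s\in\mathcal S^+$ and $\theta\in\mathcal B_s(h_n)$, $\|n^{-1}\nabla^2\ell(\theta)_{ss}+H_{ss}\|=o_p(1)$.

(b) For each fixed $b$, uniformly over $\theta\in\mathcal B_T\{b(q/n)^{1/2}\}$,
$$
\max_j\big\|[P\{\nabla\ell(\theta)-\nabla\ell(\theta^*)+nH(\theta-\theta^*)\}]_j\big\|=o_p\{(nL)^{1/2}\}.
$$

(c) For some $c_0>0$, with probability tending to one, $\ell(\theta)\le\ell(\theta^*)-c_0nh_n^2$ for all $s\in\mathcal S$ and all $\theta\in\Theta\cap\mathbb R^s$ with $\|\theta-\theta^*\|>h_n$.

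Part (c) excludes distant maxima. Appendix 1 shows that it follows from the preceding conditions if $\Theta$ is convex and $\ell$ is concave. In particular, for least squares with fixed designs and Gaussian errors, Assumptions 2 and 3 add nothing to Assumption 1.

**Assumption 4.** We have $\hat d_s\ge0$ and $\hat d_T=O_p(s_n)$. Uniformly over $s\in\mathcal S\setminus\{T\}$,
$$
\hat d_s-\hat d_T=d_s-d_T+o_p\big(|s\triangle T|+\|\mu_{T\setminus s}\|^2/L\big).
$$

With correctly specified margins, $H$ is block diagonal across experiments, and the information identity gives $d_s=|s|\sum_kw_k$. One can then take $\hat d_s=d_s$. Appendix 1 verifies Assumption 4 for plug-in estimates and, under their conditions, for the complexity measure of Gao & Carroll.

The next two propositions give primitive conditions for Assumptions 2 and 3.

**Proposition 1.** *Let Assumption 1 hold. Suppose that for some fixed $\delta>0$ the $\ell_i$ are three times continuously differentiable on the sets $\mathcal B_s(\delta)\subseteq\Theta$, $s\in\mathcal S^+$. Suppose that their partial derivatives of orders one and two at $\theta^*$, and of order three at each point of these sets, have uniformly bounded $\psi_1$ norms. If $s_n^4L=o(n)$ and $q^5=o(nL)$, then Assumptions 2, 3(a) and 3(b) hold.*

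The cumulant boundedness condition of Gao & Carroll yields such $\psi_1$ bounds, and their Assumptions 2 and 4 imply both growth conditions.

**Proposition 2.** *Let Assumption 1 hold, with $\Theta=\mathbb R^{Kp}$ and $\ell_i(\theta)=\sum_k\varphi_{ki}(X_{ki}^{\rm T}\theta^{[k]})$. Suppose that the random functions $\varphi_{ki}$ are concave, with uniformly bounded second and third derivatives. Suppose that the vectors $X_{ki}$ and the variables $\varphi_{ki}'(X_{ki}^{\rm T}\theta^{*[k]})$ are uniformly sub-Gaussian. If $s_nL=o(n)$ and $q^2=o(nL)$, then Assumptions 2 and 3 hold.*

This covers any mixture of linear and logistic regressions with sub-Gaussian random designs. Its growth conditions are weaker than those quoted in Section 1. Unlike the results of Lee et al. (2025) and Li & Lu (2026), it does not cover general fixed designs or Poisson responses.

## 3. A ZERO–ONE LAW FOR FEATURE SELECTION

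We describe a competing model $s$ by its set of errors $F=s\triangle T$. Lemma A1 shows that $G_{FF}$ is invertible and that
$$
d_s-d_T={\rm tr}(G_{FF}^{-1}\Sigma_{FF}).\tag{1}
$$
For $z\in\mathbb R^F$, put $|z|_F=(z^{\rm T}\Sigma_{FF}^{-1}z)^{1/2}$ and
$$
\Psi_F(z)=(\mu_F+z)^{\rm T}G_{FF}^{-1}(\mu_F+z)-\gamma_n{\rm tr}(G_{FF}^{-1}\Sigma_{FF}).
$$
The quadratic approximation to ${\rm IC}(T)-{\rm IC}(s)$ is $\Psi_F(\zeta_F)$. The signed distance
$$
r_F=\inf\{|z|_F:\Psi_F(z)\ge0\}-\inf\{|z|_F:\Psi_F(z)\le0\}
$$
is the number of standard deviations of noise needed for $s$ to beat $T$. It is negative if $s$ wins in the absence of noise.

Among $N$ competitors with disjoint sets of errors, the largest noise should be about $(2\log N)^{1/2}$ standard deviations. This suggests the margin
$$
\kappa_n=\min_{F_1,\ldots,F_N}\ \max_{1\le i\le N}\ \frac{r_{F_i}-(2\log N)^{1/2}}{(|F_i|\log p)^{1/2}}.
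$$
The minimum is over all $N\ge1$ and all pairwise disjoint nonempty sets $F_1,\ldots,F_N$ with $T\triangle F_i\in\mathcal S$.

**Theorem 1.** *Let Assumptions 1–4 hold, and let $\gamma_n/\log p$ be bounded away from zero and infinity.*

*(a) If $\liminf_n\kappa_n>0$, then $\Pi_n\to1$.*

*(b) If $\limsup_n\kappa_n<0$, then $\Pi_n\to0$.*

There is no separate condition on the signal. Although there can be roughly $p^{s_n}$ competitors, the outcome is decided by families of at most $p$ of them. The theorem also applies along subsequences, so only the boundary case $\kappa_n\to0$ is left undecided.

## 4. THE MINIMAL PENALTY

For nonempty $A\subseteq T^c$ with $T\cup A\in\mathcal S$, let $B_A=G_{AA}^{-1}\Sigma_{AA}$. Its $K|A|$ eigenvalues are the weights in the weighted chi-squared approximation to the pseudolikelihood ratio statistic for adding $A$ to $T$. Put
$$
\rho_A=\frac{\lambda_{\max}(B_A)}{{\rm tr}(B_A)},\qquad
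\gamma_n^*=\max_{A_1,\ldots,A_N}\Big(2\log N\,\min_{1\le i\le N}\rho_{A_i}\Big),
$$
where the maximum is over all pairwise disjoint families of such sets. In this notation the constant of Gao & Carroll is $\omega=\max_AK|A|\rho_A$.

**Theorem 2.** *Let Assumptions 1–4 hold. Then*
$$
(2/K)\log(p-q)\le\gamma_n^*\le2\min(1,\omega/K)\log p.\tag{2}
$$
*For each $\epsilon\in(0,1)$ there are $b_0,b_1>0$, depending only on $\epsilon$, $K$ and $C_0$, with the following properties.*

*(a) If $\gamma_n^*+\epsilon L\le\gamma_n\le L/\epsilon$ and $n\theta_{\min}^2\ge b_1L$, then $\Pi_n\to1$.*

*(b) If $0\le\gamma_n\le\gamma_n^*-\epsilon L$, then $\Pi_n\to0$, however strong the signal.*

*(c) If $\epsilon L\le\gamma_n\le L/\epsilon$ and $n\theta_{\min}^2\le b_0L$, then $\Pi_n\to0$.*

By (2), the choice $\gamma_n=(2+\epsilon)\log p$ is always large enough, so $\omega$ need not be known. If $V=H$, or if $K=1$, then $\gamma_n^*=(2/K)\log(p-q)$, because $\rho_A\le1/K$ with equality for singletons. For $K=1$ this holds however much $V$ differs from $H$.

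With Proposition 1, part (a) sharpens Theorem 3 of Gao & Carroll in both the penalty and the signal. Parts (b) and (c) show that neither the leading constant of the penalty nor the order of the signal can be improved further. Our hypotheses ask for more than theirs in two respects. First, the regularity conditions must hold on models larger than the candidates by a slowly diverging factor. Second, we state Assumption 3(c), which matters only for nonconcave $\ell$; their proof works with a local root of the score equation instead of the global maximizer.

## 5. ILLUSTRATIONS

### 5.1. Shared covariates

In Example 1, let $Y_{ki}=X_i^{\rm T}\theta^{[k]}+\varepsilon_{ki}$ with $X_i\sim N(0,\Gamma)$. The error vector is $N(0,\Omega)$, independently of $X_i$, where $\Omega$ is a fixed nonsingular correlation matrix. We use unit weights, take $\hat d_s=K|s|$, and assume the conditions of Proposition 2. Then $H=\Gamma\otimes I$, $V=\Gamma\otimes\Omega$ and $B_A=I\otimes\Omega$. Hence
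$$
\omega=\lambda_{\max}(\Omega),\qquad\gamma_n^*=(2\omega/K)\log(p-q).
$$
Since $\omega$ can be arbitrarily close to $K$, the universal constant 2 cannot be lowered for any $K$.

Theorem 1 also gives the exact signal threshold. Let $\Gamma=I$, let every nonzero $\theta_j^*$ be a leading eigenvector of $\Omega$ of length $\theta_{\min}$, and let $\gamma_n$ be as in Theorem 2(a). Then $r_{\{j\}}=\{n^{1/2}\theta_{\min}-(K\gamma_n)^{1/2}\}/\omega^{1/2}$ for $j\in T$, and the threshold is
$$
n^{1/2}\theta_{\min}=(K\gamma_n)^{1/2}+(2\omega\log q)^{1/2}+o(L^{1/2}).
$$

To verify this, suppose first that the signal is lower by $\epsilon L^{1/2}$. The $q$ singletons in $T$ then give $\limsup\kappa_n<0$. Suppose next that it is higher by $\epsilon L^{1/2}$. Here $\Psi_F(z)=\sum_{j\in F}\Psi_{\{j\}}(z_j)$ and $\Psi_{\{j\}}(z_j)\le C\|z_j\|^2-cL$ for some $c,C>0$. Hence $r_F\ge\min_{j\in F}r_{\{j\}}$ and $r_F\ge c'(|F|L)^{1/2}$. In a disjoint family of size $N$, at least half of the minimizing indices lie in $T$, or at least half lie in $T^c$. Some member therefore has $r_F\ge(2\log N)^{1/2}+c''L^{1/2}$. The last two bounds give $\liminf\kappa_n>0$.

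### 5.2. Experiment-specific covariates

In Example 2, take $K=4$ linear regressions whose errors are as above, with common correlation $0.7$. Let the predictors form independent pairs, each lying in $T$ or in $T^c$, and let $q\le p/2$. In experiment $k$, the two members of a pair are measured as $0.9^{1/2}Z_k\pm0.1^{1/2}Z_0$, where $Z_0,\ldots,Z_4$ are independent standard normal variables.

For a single predictor, $B_A$ has unit diagonal and off-diagonal entries $0.07$, so $\rho_A=1.21/4$. For a pair, passing to the sum and difference shows that $B_A$ is similar to $I\oplus\Omega$, so $\rho_A=3.1/8$. Every other $B_A$ is a direct sum of these. Table 1 follows.

*Table 1. Leading constants of the penalty in Section 5.2*

| Penalty | $\gamma_n/\log p$ |
|---|---|
| Gao & Carroll, $6\omega$ | 18.6 |
| Bonferroni bound with sharp tails, $2\omega/K$ | 1.55 |
| Minimal penalty, Theorem 2 | 0.775 |
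| Penalty that just excludes single additions | 0.605 |

Between the last two values, the true model beats every model with one extra predictor, yet it is not selected.

## APPENDIX 1

### Verification of the regularity conditions

Throughout the appendices, $n$ is large, and "with high probability" means with probability tending to one. The positive constants $c,C$ may change between occurrences. They depend only on $K$, $C_0$ and the bounds on $\gamma_n/L$, and in this appendix also on the bounds in the conditions being used.

We use two standard facts (Vershynin, 2018, Chapters 2 and 4). The unit ball and sphere of $\mathbb R^d$ have $\epsilon$-nets of size at most $(1+2/\epsilon)^d$. By Bernstein's inequality, an average of $n$ independent centred variables with bounded $\psi_1$ norms exceeds $C(x/n)^{1/2}$ in modulus with probability at most $2e^{-x}$, for $x\le n$.

*Concavity and Assumption 3(c).* By Lemma A2 and the proof of Lemma A1(a), with high probability $\|\xi_s\|\le C\|\zeta_s\|\le C(s_nL)^{1/2}$ for all $s\in\mathcal S^+$. On the boundary of $\mathcal B_s(h_n)$, Assumption 3(a) then gives
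$$
\ell(\theta)-\ell(\theta^*)\le C(ns_nL)^{1/2}h_n-cnh_n^2\le-cnh_n^2/2.
$$
Concavity extends this bound along rays from $\theta^*$.

*Assumption 4.* Let $\hat H$ and $\hat V$ be symmetric, with $\|\hat H_{ss}-H_{ss}\|+\|\hat V_{ss}-V_{ss}\|=o_p(1)$ uniformly over $\mathcal S^+$. Take $\hat d_s={\rm tr}(\hat H_{ss}^{-1}\hat V_{ss})$, truncated at zero. Identity (1) is algebraic, so it also holds for the estimated matrices. The error in $\hat d_s-\hat d_T$ is therefore $o_p(|s\triangle T|)$.

The measure $d_s^*$ of Gao & Carroll is evaluated at the best parameter within $s$. It equals $d_s$ if $s\supseteq T$, and is $O(s_n)$ under their Assumption 3. If $\|\theta^*_{T\setminus s}\|$ is below a small constant, setting these coefficients to zero shows that their pseudo Kullback–Leibler distance is at most $C\|\theta^*_{T\setminus s}\|^2$. Their Assumption 4 thus forces $\|\mu_{T\setminus s}\|^2/(s_nL)\to\infty$ uniformly over $s\not\supseteq T$. Hence $\hat d_s=d_s^*$ satisfies our Assumption 4.

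*Proof of Proposition 1.* The triangle inequality gives Assumption 2 with $a_n=Cs_n^{1/2}$.

Let $Y(\theta)$ be a scalar entry of $n^{-1}\nabla^2\ell(\theta)_{ss}$, and let $h\le\delta$. For $\theta,\theta'\in\mathcal B_s(h)$, the difference $Y(\theta)-Y(\theta')$ is an average of independent variables with $\psi_1$ norms at most $\nu=C|s|^{1/2}\|\theta-\theta'\|$. By Markov's inequality, it exceeds $(1+k)\nu$ in modulus with probability at most $2^ne^{-(1+k)n}\le e^{-kn}$.

Take nets of $\mathcal B_s(h)$ with mesh $2^{-k}h$ and size at most $e^{Cks_n}$, starting from $\{\theta^*\}$, and link each point to a nearest point of the previous net. There are at most $e^{Cs_nL}$ choices of model and entry, and $s_nL=o(n)$. So with high probability the bound holds for all links at all levels $k\ge1$. Summing along chains gives $|Y(\theta)-Y(\theta^*)|\le C|s|^{1/2}h$ uniformly. Together with Bernstein's inequality at $\theta^*$, this yields
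$$
\sup_{\theta\in\mathcal B_s(h)}\|n^{-1}\nabla^2\ell(\theta)_{ss}+H_{ss}\|\le C|s|\{(L/n)^{1/2}+|s|^{1/2}h\}\qquad(s\in\mathcal S^+).
$$

Since $s_n^4L=o(n)$, we can choose $h_n$ with $s_n^{3/2}h_n\to0$, which proves 3(a). Each row of $P$ has bounded norm and is supported on some $T\cup\{j\}$. Taking $s=T\cup\{j\}$ and $h=b(q/n)^{1/2}$ shows that the left side of 3(b) is $O_p(q^{3/2}L^{1/2}+q^{5/2})=o_p\{(nL)^{1/2}\}$. ∎

*Proof of Proposition 2.* Products of sub-Gaussian variables are subexponential, so $a_n=O(1)$. We treat each experiment separately and omit $k$.

Consider unit vectors $u$ in at most $e^d$ coordinate subspaces of dimension at most $d$, where $d\to\infty$ and $d=o(n)$. By Bernstein's inequality and a net, with high probability $n^{-1}\nabla^2\ell(\theta^*)+H$ has norm at most $C(d/n)^{1/2}$ on all these subspaces. For a fixed $u$ and a fixed set $I$ of subjects, ${\rm pr}\{\sum_{i\in I}(X_i^{\rm T}u)^2>x\}\le2^{|I|}e^{-cx}$. A union bound over $I$ and over $1/2$-nets shows that, with high probability, for all $I$ and $u$,
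$$
\sum_{i\in I}(X_i^{\rm T}u)^2\le C\{d+|I|\log(en/|I|)\}.\tag{A1}
$$

For 3(a), take $d=Cs_nL$ and choose $h_n\to0$. If $\theta\in\mathcal B_s(h_n)$, then by (A1) at most $Cnh_n$ subjects have $|X_i^{\rm T}(\theta-\theta^*)|>h_n^{1/2}$. Use the bound on $\varphi''$ for these subjects and the bound on $\varphi'''$ for the others. By (A1), the normalized Hessians at $\theta$ and $\theta^*$ differ on $\mathbb R^s$ by at most $C\{h_n^{1/2}+d/n+h_n\log(1/h_n)\}=o(1)$.

For 3(b), take the subspaces $\mathbb R^{T\cup\{j\}}$ and $d=C(q+L)$. By (A1), the $m$th largest value of $(X_i^{\rm T}u)^2$ is at most $C\{d/m+\log(en/m)\}$. Hence $\sum_i|X_i^{\rm T}u|^3\le C(n+d^{3/2})$. Taylor's theorem and Hölder's inequality bound the left side of 3(b) by
$$
O_p\{(dq)^{1/2}+q+qd^{3/2}/n\}.
$$
This is $o_p\{(nL)^{1/2}\}$, because $q^2=o(nL)$, $qL=o(n)$ and consequently $q^3=o(n^2)$. Part 3(c) follows from concavity. ∎

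## APPENDIX 2

### Proofs of the theorems

We use Lemmas A1–A6 of Appendix 3. Let $\mathcal F=\{F\ne\emptyset:|F\setminus T|\le s_n\}$. This class contains every nonempty subset of a candidate's set of errors, and its members have size at most $2s_n$. The definitions of $\Psi_F$ and $r_F$ extend to $\mathcal F$. Write $\Delta_s={\rm IC}(T)-{\rm IC}(s)$.

*Proof of Theorem 1(a).* Suppose that $F\in\mathcal F$ but $T\triangle F\notin\mathcal S$. Then $|F\setminus T|>s_n-q$, while $|F\cap T|\le q=o(s_n)$. Lemma A1(c) gives $r_F\ge c(|F|L)^{1/2}$, and $|F|\to\infty$. Every disjoint family has $N\le p$. There is therefore a constant $\kappa\in(0,1)$ such that every disjoint family of $N$ sets in $\mathcal F$ has a member with
$$
\tilde r_F:=r_F-\kappa(|F|L)^{1/2}\ge(2\log N)^{1/2}.\tag{A2}
$$
Taking $N=1$ and applying Lemma A1(d), we obtain
$$
\Psi_F(0)\le-c\kappa^2|F|L\qquad(F\in\mathcal F).\tag{A3}
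$$

Fix a small $\epsilon>0$ and put $\mathcal E=\{j:\|\zeta_j\|^2>\epsilon L\}$. By Lemma A2, this set is sparse in the sense of Definition A1. Let $M$ and $\mathcal C$ be given by Lemma A5.

We first control the members of $\mathcal C$. List them as $F^{(1)},F^{(2)},\ldots$ in increasing order of $\tilde r_F$. Each meets at most $M^2$ members, so the first $i$ include $N_i=\lceil i/M^2\rceil$ disjoint sets. By (A2), $\tilde r_{F^{(i)}}\ge(2\log N_i)^{1/2}$. Lemma A2, with $\delta$ sufficiently small, gives uniformly in $i$
$$
{\rm pr}\big\{|\zeta_{F^{(i)}}|_{F^{(i)}}>(2\log N_i)^{1/2}+\kappa L^{1/2}/2\big\}=O(N_i^{-1}p^{-\kappa^2/16}).
$$
Since $|\mathcal C|\le Mp$, these probabilities sum to $O(Lp^{-\kappa^2/16})=o(1)$. By Lemma A1(d), with high probability,
$$
\Psi_F(\zeta_F)\le-c\kappa^2|F|L\qquad(F\in\mathcal C).\tag{A4}
$$

Now work on the intersection of this event with those of Lemmas A2, A3 and A5, and let $F=s\triangle T$ for any competitor $s$. By Lemma A3(a), we may assume that $\|\mu_F\|^2\le C|F|L$. Then $y=\mu_F+\zeta_F$ satisfies $\|y\|^2\le C|F|L$.

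Apply Lemma A5 with $v=G_{FF}^{-1}y$. It gives a partition $F_0,\ldots,F_k$ and a decomposition $G_{FF}=\bar G+R$, where $\bar G$ is block diagonal with respect to the partition. Both $G_{FF}^{-1}$ and $\bar G^{-1}$ have norm at most $C$, and their difference is $-\bar G^{-1}RG_{FF}^{-1}$. With the convention $\Psi_\emptyset=0$, it follows that
$$
\Big|\Psi_F(\zeta_F)-\sum_{i=0}^k\Psi_{F_i}(\zeta_{F_i})\Big|\le C\|y\|\|Rv\|+C\gamma_n|F|^{1/2}\|R\|_{\rm HS}\le C\epsilon|F|L.
$$
Moreover, $\|\zeta_{F_0}\|^2\le\epsilon L|F_0|+CL|F_0\cap\mathcal E|\le C\epsilon|F|L$. Hence $\Psi_{F_0}(\zeta_{F_0})\le\Psi_{F_0}(0)+C\epsilon^{1/2}|F|L$. Using (A3) for $F_0$ and (A4) for the other parts gives
$$
\Psi_F(\zeta_F)\le(-c\kappa^2+C\epsilon^{1/2})|F|L.
$$
Here $c$ and $C$ do not depend on $\epsilon$. Choose $\epsilon$ to make the coefficient negative. Lemma A3(b) then shows that, with high probability, $\Delta_s<0$ for all competitors. ∎

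*Proof of Theorem 1(b).* Consider any sequence of disjoint families with $T\triangle F_i\in\mathcal S$ and
$$
r_{F_i}\le(2\log N)^{1/2}-\kappa(|F_i|L)^{1/2}\qquad(i=1,\ldots,N),\tag{A5}
$$
where $\kappa>0$ is fixed. We show that with high probability one of these competitors beats $T$. In this proof, constants may depend on $\kappa$.

Since $r_{F_i}\le(2L)^{1/2}$, Lemma A1(c) gives $\|\mu_{F_i}\|^2\le C|F_i|L$. By Lemma A3(b), it suffices to find an $i$ with $\Psi_{F_i}(\zeta_{F_i})\ge c|F_i|L$. Passing to subsequences, we may treat two cases separately.

In the first case, some $i$ has $r_{F_i}\le-\kappa(|F_i|L)^{1/2}/2$. As $E(|\zeta_{F_i}|_{F_i}^2)=K|F_i|$, Markov's inequality and Lemma A1(d) give the claim.

In the second case there is no such $i$. Then (A5) implies that, for all $i$,
$$
|F_i|\le8/\kappa^2,\qquad\max(r_{F_i},0)\le(2\log N)^{1/2}-\kappa L^{1/2}/2.
$$
Lemma A1(e) provides points $z_i$ with $|z_i|_{F_i}\le(2\log N)^{1/2}-\kappa L^{1/2}/4$ and $\Psi_{F_i}(z_i)\ge cL$. The gradient of $\Psi_{F_i}$ is $O(L^{1/2})$ within distance $L^{1/2}$ of $z_i$. It is therefore enough to show, for each fixed $\epsilon>0$, that with high probability
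$$
\min_i|\zeta_{F_i}-z_i|_{F_i}\le\epsilon L^{1/2}.\tag{A6}
$$

Write $Z_i=\Sigma_{F_iF_i}^{-1/2}\zeta_{F_i}$ and $\Sigma_{F_iF_i}^{-1/2}z_i=t_ie_i$, where $t_i\ge0$ and $\|e_i\|=1$. Put $U_i=e_i^{\rm T}Z_i$, and fix $0<\delta<\min(1,\kappa/8)$. By the pigeonhole principle, a proportion of the indices bounded away from zero have $t_i\in[t-\delta L^{1/2},t]$ for a common $t$ satisfying
$$
\delta L^{1/2}\le t\le(2\log N)^{1/2}-\kappa L^{1/2}/8.
$$

The $F_i$ are disjoint and of bounded size. By Lemma A1(a), the covariance matrix of any fixed number of the $U_i$ has norm at most $C$. Each $U_i$ therefore has correlation above $\delta$ with at most $C/\delta^2$ others. Since $e^{t^2/2}\le Np^{-\kappa^2/128}$, we can greedily retain $\lceil e^{t^2/2}\rceil$ of the chosen indices, with all pairwise correlations at most $\delta$. Maxima below are over the retained indices.

Lemma A2 gives $\max_i\|Z_i\|\le t+o_p(L^{1/2})$. By Slepian's (1962) inequality, of two centred Gaussian vectors with equal variances, the one with entrywise smaller covariances has the stochastically larger maximum. Comparison with the vector having common correlation $\delta$, followed by Lemma A6, gives $\max_iU_i\ge(1-\delta)^{1/2}t-o_p(L^{1/2})$. At the index maximizing $U_i$,
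$$
\|Z_i-te_i\|^2=\|Z_i\|^2-2tU_i+t^2\le2\delta t^2+o_p(L)\le4\delta L+o_p(L).
$$
As $|t-t_i|\le\delta L^{1/2}$, a sufficiently small $\delta$ yields (A6). ∎

*Proof of Theorem 2.* The $p-q$ singletons in $T^c$ have $\rho_A\ge1/K$. Every $A$ has $\rho_A\le\min(1,\omega/K)$, and $N\le p$. This proves (2). For $A\subseteq T^c$ we have $\mu_A=0$, so
$$
r_A=(\gamma_n/\rho_A)^{1/2},\qquad\rho_A\le C/|A|.
$$

For (a), consider a disjoint family of size $N$. If all its members lie in $T^c$, the member with the smallest $\rho_A$ satisfies $2\log N\le\gamma_n^*/\rho_A$. Therefore
$$
r_A-(2\log N)^{1/2}\ge\{\gamma_n^{1/2}-(\gamma_n^*)^{1/2}\}\rho_A^{-1/2}\ge c(|A|L)^{1/2}.
$$
If some member $F$ meets $T$, then $\|\mu_F\|^2\ge b_1L|F\cap T|$. For large $b_1$, Lemma A1(c) gives $r_F\ge c\{(|F|+b_1)L\}^{1/2}$, with $c$ independent of $b_1$. Increasing $b_1$ makes this at least $(2L)^{1/2}+c(|F|L)^{1/2}/2$. Thus $\liminf\kappa_n>0$, and Theorem 1(a) applies.

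For (b), first use the penalty $\gamma_n'=\gamma_n^*-\epsilon L/2$, which lies in $[\epsilon L/2,2L]$. Every member $A$ of a family attaining $\gamma_n^*$ has $2\log N\ge\gamma_n^*/\rho_A$. Hence
$$
r_A-(2\log N)^{1/2}\le\{(\gamma_n')^{1/2}-(\gamma_n^*)^{1/2}\}\rho_A^{-1/2}\le-c(|A|L)^{1/2}.
$$
This is (A5), so with high probability some $s\supsetneq T$ beats $T$. By Assumption 4 and (1), with high probability $\hat d_s>\hat d_T$ for all such $s$. The same model therefore beats $T$ at every smaller penalty.

For (c), let $j$ attain $\theta_{\min}$. Then $\Psi_{\{j\}}(z)\ge cL-C\|\mu_j+z\|^2$. For small $b_0$ this gives $r_{\{j\}}\le-cL^{1/2}$, and Theorem 1(b) applies with $N=1$. ∎

## APPENDIX 3

### Proofs of the technical lemmas

Assumption 1 is in force throughout. Lemmas A2 and A6 also use Assumption 2, and Lemma A3 uses all four assumptions. Wherever $\gamma_n$ occurs, it is as in Theorem 1. For $F\in\mathcal F$, write $A=F\setminus T$, $D=F\cap T$, $s=T\triangle F$ and $\Phi_F(y)=y_F^{\rm T}G_{FF}^{-1}y_F$.

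**Lemma A1.** *(a) If $|J|\le m_n$, then $\|G_{JJ}\|\le C$ and the eigenvalues of $\Sigma_{JJ}$ lie in $[c,C]$. The matrix $G_{FF}$ has $K|A|$ positive and $K|D|$ negative eigenvalues, all with modulus in $[c,C]$.*

*(b) Identity (1) holds, and*
$$
\Phi_F(y)=\max\{2y_A^{\rm T}u_A-u^{\rm T}Hu:\ u\in\mathbb R^{T\cup A},\ u_D=-y_D\}.
$$

*(c) $\Psi_F(z)\le C\|z\|^2-c\|\mu_F\|^2-cL|A|+CL|D|$.*

*(d) If $|z|_F<|r_F|$, then $\Psi_F(z)$ has the sign of $-r_F$, and $|\Psi_F(z)|\ge c(|r_F|-|z|_F)^2$.*

*(e) If $\Psi_F(z)\ge0$ and $0<t\le cL^{1/2}$, there is a $z'$ with $|z'-z|_F\le t$ and $\Psi_F(z')\ge ct^2$.*

*Proof.* (a) The rows of $P$ indexed by $T\cup J$ are supported on $T\cup J$. This square submatrix and its inverse have bounded norm, which gives the claim for $\Sigma$. The bound on $G_{JJ}$ follows from its definition. The matrices $-G_{DD}$ and $G_{AA}$ have eigenvalues at least $c$. Therefore, for $a\in\mathbb R^D$ and $u\in\mathbb R^A$,
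$$
(u-a)^{\rm T}G_{FF}(u+a)=u^{\rm T}G_{AA}u-a^{\rm T}G_{DD}a\ge c\|u+a\|^2.
$$
This bounds the inverse. Definiteness on the two complementary subspaces determines the signs of the eigenvalues.

(b) The maximizer satisfies $(Hu)_A=y_A$ and $(Hu)_{T\setminus D}=0$. Put $a=(Hu)_D$. Eliminating $u_T=H_{TT}^{-1}(a-H_{TA}u_A)$ gives $G_{FF}(a+u_A)=y_F$. The maximum is thus $y_A^{\rm T}u_A+y_D^{\rm T}a=\Phi_F(y)$. If $y=Px$, substituting $\beta=y_T+u$ into $2x^{\rm T}\beta-\beta^{\rm T}H\beta$ and maximizing over $\beta\in\mathbb R^s$ shows that
$$
\Phi_F(Px)=x_s^{\rm T}H_{ss}^{-1}x_s-x_T^{\rm T}H_{TT}^{-1}x_T.
$$
Taking $x=\xi$ and then expectations proves (1).

(c) By (b), $\Phi_F(y)\le C\|y_A\|^2-c\|y_D\|^2$. By (a), ${\rm tr}(G_{FF}^{-1}\Sigma_{FF})\ge c|A|-C|D|$. It remains to use $\mu_A=0$.

(d) If $A\ne\emptyset$, move from $z$ a distance $t$ along an eigenvector of $G_{FF}$ with positive eigenvalue. Choose the direction in which the linear term of $\Psi_F$ is nonnegative. Then $\Psi_F$ increases by at least $ct^2$. If $D\ne\emptyset$, it can similarly be decreased by at least $ct^2$. If $A$ or $D$ is empty, then $\pm\Psi_F(z)=\|\mu_F+z\|_*^2-a^2$, where $\|\cdot\|_*$ is uniformly equivalent to $|\cdot|_F$ and $a\ge cL^{1/2}$. In that case one can move radially and use $|b^2-a^2|\ge(b-a)^2$ for $b\ge0$.

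In every case, $\Psi_F$ has a zero within distance $C|\Psi_F(z)|^{1/2}$ of $z$. The claim follows because $|r_F|$ is the distance from the origin to the set of zeros.

(e) If $A\ne\emptyset$, use the first move above. Otherwise $\Psi_F(z)=a^2-\|\mu_F+z\|_*^2$. Moving towards $-\mu_F$ by at most $t$ makes the norm at most $a-ct$, and $a^2-(a-ct)^2\ge c^2t^2$. ∎

**Definition A1.** A sequence of random sets $\mathcal E\subseteq\{1,\ldots,p\}$ is $\alpha$-sparse if, for all large $n$, ${\rm pr}(J\subseteq\mathcal E)\le p^{-\alpha|J|}$ whenever $|J|\le s_n$. It is sparse if this holds for some fixed $\alpha\in(0,1]$.

**Lemma A2.** *Fix $b>0$ and $\delta\in(0,1)$. For all $F\in\mathcal F$ and $0\le x\le(bs_nL)^{1/2}$,*
$$
{\rm pr}(|\zeta_F|_F>x)\le(5/\delta)^{K|F|}\exp\{-(1-\delta)x^2/2\}.
$$
*Consequently, $\max_j\|\zeta_j\|^2\le CL$ with high probability, and $\{j:\|\zeta_j\|^2>\epsilon L\}$ is sparse for each fixed $\epsilon>0$.*

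*Proof.* For a unit vector $e$, the variable $e^{\rm T}\Sigma_{FF}^{-1/2}\zeta_F$ has unit variance. It equals $u^{\rm T}\xi$ for some $u\in\mathbb R^{T\cup F}$ with $\|u\|\le C$. A centred variable $Y$ satisfies
$$
\log E(e^{tY})\le t^2E(Y^2)/2+C|t|^3\|Y\|_{\psi_1}^3\qquad(|t|\|Y\|_{\psi_1}\le1/2).
$$
Summing over subjects bounds the cumulant generating function of $u^{\rm T}\xi$ by $t^2/2+C|t|^3a_n^3n^{-1/2}$. This is $\{1+o(1)\}t^2/2$ for $t^2\le bs_nL$. In the Gaussian case the function is exactly $t^2/2$. Chernoff's bound and a $\delta/2$-net give the inequality.

The bound on the maximum follows by a union bound. For the last claim, note that if $\|\zeta_j\|^2>\epsilon L$ for all $j\in J$, then $|\zeta_J|_J^2>c\epsilon|J|L$. ∎

**Lemma A3.** *(a) With high probability, $\Delta_s<0$ for all competitors $s\in\mathcal S$ with $\|\mu_F\|^2>C|F|L$.*

*(b) For each fixed $b$, $\Delta_s=\Psi_F(\zeta_F)+o_p(|F|L)$ uniformly over competitors with $\|\mu_F\|^2\le b|F|L$.*

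*Proof.* Let $\hat\theta$ maximize $\ell$ on $\mathcal B_T(h_n)$. By Assumption 3(a), with high probability $\|\hat\theta-\theta^*\|\le Cn^{-1/2}\|\xi_T\|=O_p\{(q/n)^{1/2}\}$. So $\hat\theta$ is interior and $\nabla\ell(\hat\theta)_T=0$. By 3(c), it is the global maximizer under $T$. Put $\hat y_T=n^{1/2}\hat\theta_T$ and $\hat y_{T^c}=n^{-1/2}\nabla\ell(\hat\theta)_{T^c}$. Since $PH\theta=\theta$ for $\theta\in\mathbb R^T$,
$$
\hat y-\mu-\zeta=n^{-1/2}P\{\nabla\ell(\hat\theta)-\nabla\ell(\theta^*)+nH(\hat\theta-\theta^*)\}.
$$
By 3(b), the blocks of this vector are uniformly $o_p(L^{1/2})$.

For $\theta\in\mathbb R^s$ within distance $h_n$ of $\theta^*$, put $u=n^{1/2}(\theta-\hat\theta)$. Then $u\in\mathbb R^{T\cup A}$ and $u_D=-\hat y_D$. Taylor's theorem gives
$$
2\{\ell(\theta)-\ell(\hat\theta)\}=2\hat y_A^{\rm T}u_A-(1+e)u^{\rm T}Hu,
$$
where $|e|\le e_n=o_p(1)$ uniformly. Replace $e$ by $0$ or $\pm e_n$, and maximize over all $u\in\mathbb R^{T\cup A}$ with $u_D=-\hat y_D$. Comparison with $u=-\hat y_D$ shows that the maximizers have norm at most $C\|\hat y_F\|$. By Lemma A1(b), the maxima are within $Ce_n\|\hat y_F\|^2$ of $\Phi_F(\hat y)$.

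Parameters outside the ball are covered by 3(c), since $\gamma_n(\hat d_T-\hat d_s)\le\gamma_n\hat d_T=o_p(nh_n^2)$. Lemma A2 and Assumption 4 now give, uniformly and with high probability,
$$
\Delta_s\le\max\{\Psi_F(\zeta_F)+o_p(\|\mu_F\|^2+|F|L),\ -c_0nh_n^2\}.
$$
Part (a) follows from Lemma A1(c).

In part (b), $\|\hat y_F\|^2=O_p(s_nL)=o_p(nh_n^2)$ uniformly, so the first term in the maximum is the larger. The maximizer in Lemma A1(b) also corresponds to a parameter inside the ball. This supplies the matching lower bound. ∎

For $\eta>0$, let $\mathcal G_\eta$ be the graph joining distinct $j$ and $l$ when $\|G_{jl}\|>\eta$. This is the analogue of the graph of strong dependence of Jin et al. (2014). Let $W$ be obtained from $G$ by setting to zero the diagonal blocks and the blocks on edges. Lemma A1(a) gives
$$
\sum_{j\in J}\|G_{jl}\|^2\le C\qquad(|J|<m_n,\ 1\le l\le p).\tag{A7}
$$
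Hence, for fixed $\eta$, the degrees of $\mathcal G_\eta$ are at most $C/\eta^2$.

**Lemma A4.** *Let $\mathcal E$ be $\alpha$-sparse, let $M=\lceil2/\alpha\rceil$, and fix $\delta>0$. For every sufficiently small fixed $\eta$, the following hold with high probability, simultaneously for all $F$ with $|F|\le2s_n$.*

*(a) Connected subsets of $\mathcal E$ have fewer than $M$ elements, and every vertex has fewer than $M$ neighbours in $\mathcal E$.*

*(b) $\sum_{j\in F\cap\mathcal E}\|W_{jl}\|^2\le\delta$ for every $l$.*

*(c) $\sum_{j\in F\cap\mathcal E}\|(Ww)_j\|\le\delta|F|^{1/2}\|w\|$ for every $w\in\mathbb R^F$.*

*Proof.* (a) There are $O(p)$ sets of size $M$ that are connected or lie in the neighbourhood of one vertex. Each is contained in $\mathcal E$ with probability at most $p^{-2}$.

(b) We prove the bound $\sigma=3M\eta^2$. Fix $l$ and put $x_j=\|W_{jl}\|^2\le\eta^2$. Let $J$ index the $\min(p,m_n-1)$ largest values. By (A7), the indices in $F\setminus J$ contribute at most $Cs_n/m_n\le\eta^2$.

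Suppose that $\sum_{j\in J\cap\mathcal E}x_j>2M\eta^2$. Then the sum of $x_{j_1}\cdots x_{j_M}$ over ordered tuples of distinct indices in $J\cap\mathcal E$ is at least $(M\eta^2)^M$. Its expectation is at most $C^Mp^{-2}$. Markov's inequality and a union bound over $l$ prove the claim.

(c) Work on the events in (a) and (b), and let $\Xi=W_{F\cap\mathcal E,F}$. Each block column of $S=G_{F\cap\mathcal E,F}-\Xi$ has at most $M$ nonzero blocks. Hence
$$
\|S^{\rm T}u\|^2\le M\sum_{j\in F\cap\mathcal E}\sum_{l\in F}\|G_{lj}u_j\|^2\le CM\|u\|^2.
$$
Thus $\|\Xi\|\le CM^{1/2}$, a bound that does not depend on $\eta$.

Put $m=|F|$ and normalize so that $\|w\|^2=m$. Choose $\tau\in(0,1/2)$ with $2\tau+C(2\tau M)^{1/2}\le\delta$. By the Cauchy–Schwarz inequality, it suffices to show that at most $2\tau m$ blocks of $\Xi w$ have norm above $2\tau$. Put $\vartheta=\alpha\tau/4$, and take $\eta$ so small that $3K\sigma/\vartheta\le\tau^3$. If $\vartheta m<1$, then $\|\Xi w\|^2\le\sigma m^2\le\tau^3m$, and the claim follows.

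Otherwise let $k=\lceil\vartheta m\rceil\le2\vartheta m$. We use Maurey's sampling argument (Pisier, 1981). Since $\|w\|_1\le K^{1/2}m$, the vector $w$ is a convex combination of zero and the vectors $\pm K^{1/2}m\,e_a$, where the $e_a$ are the scalar coordinate vectors of $\mathbb R^F$. Let $w'$ be the average of $k$ independent draws from this mixture. Taking expectations over these draws only,
$$
E\|\Xi(w'-w)\|^2\le K\sigma m/\vartheta,\qquad E\|w'\|^2\le2Km/\vartheta.
$$
By Markov's inequality, some realization has $\|\Xi(w'-w)\|^2\le\tau^3m$ and $\|w'\|^2\le6Km/\vartheta$. At most $\tau m$ blocks of $\Xi(w'-w)$ then have norm above $\tau$.

For a given $m$, all possible averages with $\|w'\|^2\le6Km/\vartheta$ form a deterministic class of size at most $(2Kp+1)^{2\vartheta m}$. Each has at most $m$ nonzero blocks. For such an average, put $J(w')=\{j\le p:\|(Ww')_j\|>\tau\}$. The graph has bounded degree, so principal submatrices of $W$ on at most $m_n$ predictors have norm bounded by a constant depending on $\eta$. Every subset of $J(w')$ of size at most $m_n-m$ therefore has size at most $C'm$, where $C'$ depends on $\eta$, $\tau$ and $\vartheta$. Since $m_n/s_n\to\infty$, it follows that $|J(w')|\le C'm$.

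Sparseness now gives ${\rm pr}\{|J(w')\cap\mathcal E|\ge\tau m\}\le2^{C'm}p^{-\alpha\tau m}$. The sum over all $w'$ and $m$ is at most
$$
\sum_{m\ge1}\{2^{C'}(2Kp+1)^{\alpha\tau/2}p^{-\alpha\tau}\}^m=o(1).
$$
Outside this exceptional event, at most $\tau m$ blocks of $\Xi w'$ have norm above $\tau$. The claim follows. ∎

**Lemma A5.** *Let $\mathcal E$ be sparse and fix $\epsilon\in(0,1)$. There are a constant $M$ and a deterministic family $\mathcal C$ of nonempty sets of size at most $M$, with each predictor in at most $M$ of them, such that the following holds with high probability. For every $F\in\mathcal F$ and $v\in\mathbb R^F$, there is a partition $F=F_0\cup F_1\cup\cdots\cup F_k$, with $F_0$ possibly empty and $F_1,\ldots,F_k\in\mathcal C$, for which*
$$
|F_0\cap\mathcal E|\le C\epsilon|F|,\qquad\|Rv\|\le C\epsilon\|v\|,\qquad\|R\|_{\rm HS}\le C\epsilon|F|^{1/2}.
$$
*Here $R$ is $G_{FF}$ with the blocks $G_{F_iF_i}$, $0\le i\le k$, set to zero. The constant $C$ does not depend on $\epsilon$ or $\mathcal E$.*

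*Proof.* We first construct nested sparse sets. Let $t_0=\lceil6/\epsilon^2\rceil$ and $\mathcal E_0=\mathcal E$. For $t=0,\ldots,t_0$, given that $\mathcal E_t$ is $\alpha_t$-sparse, put
$$
M_t=\lceil2/\alpha_t\rceil,\qquad\beta_t=M_t^{1/2}/\epsilon,\qquad\delta_t=\epsilon^3/M_t.
$$
Choose $\eta_t\le\epsilon/M_t$, nonincreasing in $t$, so that Lemma A4 applies to $\mathcal E_t$ and $\delta_t$. Denote the graph and matrix by $\mathcal G_t$ and $W_t$. Let $\mathcal E_{t+1}$ consist of $\mathcal E_t$ and its neighbours in $\mathcal G_t$.

Let $g$ be a constant bounding the size of closed neighbourhoods of vertices in $\mathcal G_t$. The closed neighbourhood of a set $J$ has at most $g|J|$ vertices. If $J\subseteq\mathcal E_{t+1}$, at least $|J|/g$ of them belong to $\mathcal E_t$. Therefore
$$
{\rm pr}(J\subseteq\mathcal E_{t+1})\le2^{g|J|}p^{-\alpha_t|J|/g},
$$
and we may take $\alpha_{t+1}=\alpha_t/(2g)$.

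Let $\mathcal C$ be the connected sets of $\mathcal G_{t_0}$ with at most $M_{t_0}$ vertices. Bounded degree gives the required $M$. From now on we work on the event that Lemma A4 holds for every $t\le t_0$.

We next define the partition. Put $m=|F|$. We may assume that $v\ne0$ and normalize so that $\|v\|^2=m$. For $1\le t\le t_0$, let
$$
Q_t=\{j\in F:\ j\in\mathcal E_{t+1}\setminus\mathcal E_{t-1}\ \text{ or }\ \beta_{t-1}<\|v_j\|\le\beta_t\}.
$$
Each $j$ belongs to at most three of these sets. Hence some $t$ has $|Q_t|+\|v_{Q_t}\|^2\le\epsilon^2m$. Fix this $t$, and let $\tilde v$ be $v$ with the blocks in $Q_t$ set to zero.

The components of $F\cap\mathcal E_t$ in $\mathcal G_t$ have fewer than $M_t$ vertices and belong to $\mathcal C$. Discard any component containing a vertex $j$ with $\|v_j\|>\beta_t$ or $\|(W_t\tilde v)_j\|>\epsilon$. By Lemma A4(c), the number of such vertices is at most
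$$
m/\beta_t^2+\delta_tm/\epsilon=2\epsilon^2m/M_t.
$$
Call the remaining components $F_1,\ldots,F_k$, let $F'$ be their union, and put $F_0=F\setminus F'$. Since $\mathcal E\subseteq\mathcal E_t$, we have $|F_0\cap\mathcal E|\le2\epsilon^2m$.

Consider a row $j\in F_i$ with $i\ge1$. A $\mathcal G_t$-neighbour of $j$ in $F\setminus F_i$ lies in $\mathcal E_{t+1}\setminus\mathcal E_t$, and hence in $Q_t$. Therefore
$$
(R\tilde v)_j=(W_t\tilde v)_j-\sum_{l\in F_i}(W_t)_{jl}\tilde v_l.
$$
It follows that $\|(R\tilde v)_{F'}\|\le(\epsilon+M_t\eta_t)m^{1/2}\le2\epsilon m^{1/2}$.

For a row $l\in F_0$, we have $(R\tilde v)_l=\sum_{j\in F'}G_{lj}\tilde v_j$. If $j\in F'$ and $\tilde v_j\ne0$, then $j\in\mathcal E_{t-1}$ and $\|v_j\|\le\beta_{t-1}$. Every $\mathcal G_{t-1}$-neighbour of $j$ in $F$ lies in $\mathcal E_t$ and is also a $\mathcal G_t$-neighbour. It therefore lies in the component of $j$, and so $G_{lj}=(W_{t-1})_{lj}$. For any unit vector $w\in\mathbb R^{F_0}$, Lemma A4(c) gives
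$$
w^{\rm T}R\tilde v\le\beta_{t-1}\sum_{j\in F\cap\mathcal E_{t-1}}\|(W_{t-1}w)_j\|\le\beta_{t-1}\delta_{t-1}m^{1/2}\le\epsilon m^{1/2}.
$$
Also $\|R\|\le C$ and $\|v-\tilde v\|\le\epsilon m^{1/2}$. Together these bounds prove that $\|Rv\|\le C\epsilon m^{1/2}$.

Finally, every nonzero block of $R$ has an index in $F'$. It is either a block of $W_t$, or its other index lies in $Q_t$. Lemma A4(b) and (A7) give
$$
\|R\|_{\rm HS}^2\le2K(\delta_tm+C|Q_t|)\le C\epsilon^2m.\qquad∎
$$

**Lemma A6.** *Let $U_a=u_a^{\rm T}\xi$ for $a=1,\ldots,N\le p$, where each $u_a$ is supported on a member of $\mathcal S^+$ and $\|u_a\|\le C$. Let $U'$ be a centred Gaussian vector with the same covariance as $U$. For each fixed $\delta>0$, uniformly in $x$,*
$$
{\rm pr}\big(\max_aU_a\ge x\big)\ge{\rm pr}\big(\max_aU_a'\ge x+2\delta L^{1/2}\big)-o(1).
$$

*Proof.* The Gaussian case is immediate. Otherwise we use Lindeberg's method with a smooth maximum, as in Chatterjee (2005); see also Chernozhukov et al. (2013). Constants may depend on $\delta$.

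Put $\beta=L^{1/2}/\delta$ and $f(w)=\beta^{-1}\log\sum_ae^{\beta w_a}$, so that $0\le f(w)-\max_aw_a\le\delta L^{1/2}$. Let $g$ increase smoothly from zero at $x+\delta L^{1/2}$ to one at $x+2\delta L^{1/2}$, with $|g^{(k)}|\le CL^{-k/2}$ for $k\le3$. It suffices to show that $E[g\{f(U)\}]-E[g\{f(U')\}]\to0$.

Write $\pi_a(w)=e^{\beta w_a}/\sum_be^{\beta w_b}$. The third derivative of $g\circ f$ at $w$ in direction $z$ is at most $CL^{1/2}\sum_a\pi_a(w)|z_a|^3$ in modulus. For $0\le\tau\le1$, Jensen's inequality gives
$$
\pi_a(w+\tau z)\le\pi_a(w)\exp\Big\{\beta|z_a|+\beta\sum_b\pi_b(w)|z_b|\Big\}.
$$

Replace the $n$ summands of $U$, one at a time, by independent Gaussian vectors with the same means and covariances. At each step, the old or new summand $z$ is independent of the sum $w$ of the others. Its coordinates have $\psi_1$ norms at most $Ca_nn^{-1/2}$, and so does $\sum_b\pi_b(w)|z_b|$ conditionally on $w$. Since $\beta a_nn^{-1/2}\to0$, Hölder's inequality bounds the expected third-order Taylor remainder by $CL^{1/2}a_n^3n^{-3/2}$. The terms of lower order cancel. The total error is thus $O\{a_n^3(L/n)^{1/2}\}=o(1)$. ∎
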